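# Enough Labels to Prune: A Sharp Threshold for Local Inference in Partially Labeled Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Label prediction in a large network is often done on a small subgraph around the query node. For homophilic (Potts) models with $m$ labels, Chaudhari, Avadhanula and Sarawagi bounded the error of such pruning by a sum over the pruning frontier. Their bound covers only trees, and it grows with depth once degrees are moderately large.

We give bounds that depend neither on degrees nor on the size of the frontier. They use the *load* of a node, which in the absence of node potentials is the product of its edge potentials. On trees we find the exact threshold for every $m$ and all edge strengths. The error decays exponentially with depth if the maximum load is below $e^2(m-1)$, and it need not decay above that value. On arbitrary graphs we prove the same threshold when edges are weak or $m$ is large. We also give a guarantee for all graphs, all $m$ and all edge strengths. With maximum degree $\Delta$, edge potentials at most $\alpha$ and no node potentials, it requires only $\alpha^{\Delta-1}\le m-1$. This is asymptotically optimal in $m$ for each $\Delta\ge3$.

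**Keywords:** graphical models; graph pruning; Potts model; strong spatial mixing

## 1. INTRODUCTION

A user's home city or age can be predicted from the known attributes of a few other users, using a Markov random field whose edges reward equal labels. On a network with millions of nodes, each query should be answered from a small piece of the graph. Chaudhari, Avadhanula and Sarawagi [4] rely on such pieces to train well-calibrated predictors. Their main theorem bounds the pruning error on a tree by $\sum_j\kappa(m,\alpha)^{t_j}$. Here the $t_j$ are the depths of the frontier nodes, $\alpha$ bounds the edge potentials, and

$$\kappa(m,\alpha)=\frac{(\alpha-1)(m+\alpha-1)}{\alpha(m+\alpha-1)+3m+\alpha-5}.$$

This bound says nothing about graphs with cycles. It also gains little from having many labels, since $\kappa(m,\alpha)\to(\alpha-1)/(\alpha+3)$ as $m$ grows. Even that gain is unavailable if node potentials are unrestricted: Section 5.1 shows that the stated bound then fails for every $m\ge3$.

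We therefore ask the following question. Given $m$ labels and an arbitrary set of observed nodes, how strong may the potentials be if the pruning error is to vanish with depth?

First, we answer it exactly on trees. The threshold on the load is $e^2(m-1)$ (Theorems 5.1 and 6.1). Below it, the sum over the frontier is replaced by a single term that depends on the nearest frontier node.

Second, we treat arbitrary graphs. Theorem 5.2 gives an explicit rate for all edge strengths, and Theorem 6.2 shows that its condition is asymptotically tight at each fixed degree. Theorems 5.3 and 5.4 reach the threshold $e^2(m-1)$ itself. The former covers every $m$ when edges are weak. The latter covers all edge strengths when $m$ exceeds a very large absolute constant.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 develops our tools, Section 5 proves the guarantees, and Section 6 proves their tightness. Section 7 states what remains open.

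## 2. PROBLEM SETUP AND NOTATIONS

Let $G$ be a finite graph whose nodes take one of $m\ge2$ labels, with

$$\Pr(\mathbf x)\propto\prod_u\psi_u(x_u)\prod_{uv\in E}\alpha_{uv}^{\mathbf 1[x_u=x_v]},\qquad \alpha_{uv}\ge1 .$$

We call $J_{uv}=\log\alpha_{uv}$ a *coupling*. Each $\psi_u$ is positive and is scaled to have minimum 1. Some nodes are observed, with arbitrary labels, and we always condition on these labels.

The **load** of an unobserved node $u$ is

$$\Lambda_u=\max_{a\ne b}\psi_u(a)\psi_u(b)\cdot\prod_{v\sim u}\alpha_{uv},$$

where the product includes observed neighbors. Let $\Lambda=\max_u\Lambda_u$. The **reduced load** $\Lambda'$ is the maximum of $\Lambda_u/\alpha_{uv}$ over adjacent unobserved $u,v$. With no node potentials, degrees at most $\Delta$ and $\alpha_{uv}\le\alpha$, we have $\Lambda\le\alpha^\Delta$ and $\Lambda'\le\alpha^{\Delta-1}$. Throughout,

$$k=m-1,\qquad \beta_*=2+\log k,\qquad \gamma=\beta_*-\log\Lambda .$$

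Thus $\gamma>0$ means $\Lambda<e^2(m-1)$.

A pruned graph $G'$ is an induced subgraph containing the unobserved query node $o$. Let $U$ be the component of $o$ among the unobserved nodes of $G'$. The *frontier* consists of the nodes of $U$ that have a pruned neighbor. Let $t$ be its distance from $o$ within $U$. We assume $1\le t<\infty$, since an empty frontier causes no error. We wish to bound

$$\mathrm{err}=\max_a\,\bigl|\Pr\nolimits_G(x_o=a)-\Pr\nolimits_{G'}(x_o=a)\bigr| .$$

For $y\in\mathbb R^m$, write $|y|=\sum_a|y(a)|$ and $\operatorname{osc}y=\max y-\min y$. Define the *spread*

$$\nu(y)=\max_{a\ne b}\,(y(a)+y(b))-2\min_c y(c).$$

It is nonnegative, subadditive, positively homogeneous, unchanged by adding a constant, and 4-Lipschitz in the maximum norm. A probability vector has spread at most 1.

## 3. EXISTING/RELATED APPROACHES

A pruning bound also bounds the effect of changing distant observed labels, because both labelings can be compared with the graph in which those nodes are pruned. Decay of this effect is called *strong spatial mixing*, and much of the relevant work uses that name.

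### 3.1 Bounds for unrestricted node potentials

Ihler [11] bounds marginals using self-avoiding walks, and Chen, Peng and Liu [5] bound pruning errors using Dobrushin's comparison theorem. Li and Yang [12] prove spatial mixing in terms of the growth rate of self-avoiding walks. At maximum degree $\Delta$, their Potts condition is $(\Delta-1)\frac{\alpha-1}{\alpha+1}<1$. For two labels, Ding, Song and Sun [7] show that on every graph the boundary has most influence when node potentials are absent.

Guarantees that allow all node potentials cannot improve with $m$, since node potentials can suppress all but two labels. They remain useful for small $m$ and for graphs with little branching.

### 3.2 Bounds that improve with the number of labels

Without node potentials, Yin and Zhang [15] prove strong spatial mixing when $(\alpha-1)(\Delta-1)\alpha^\Delta<m-2$. Coulson et al. [6] prove a zero-free region, allowing observed nodes, when $\alpha\le1+(\log m-1)/\Delta$. Each condition implies our condition $\alpha^{\Delta-1}\le m-1$.

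Rapid mixing of Glauber dynamics [3] and spectral independence [1] are known for $\alpha^{\Delta-1}\le m^{1-o(1)}$. Recent work treats rapid mixing throughout the tree uniqueness regime [2]. Tree uniqueness concerns labels fixed only at the far boundary, whereas pruning must also tolerate observed nodes near the query.

### 3.3 Ideas we build on

Deleting a node and passing its label to its neighbors is the recursion of Weitz [14] and of Gamarnik and Katz [8]. Guo and Lu [10] obtained degree-free decay for ferromagnetic two-label models by weighing an error against the logarithmic distance of a message from its largest possible value. Our slack is a multi-label version of their idea.

With more than two labels there are obstacles to reducing graphs to trees [13], so our graph results need separate proofs.

## 4. OUR APPROACH

We treat the load of a node as a budget. A node with many labels reacts strongly to its neighbors only if it already leans toward one label. Making it lean uses up part of the budget, and only the remainder can carry errors. This section sets up the identities that make this precise.

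### 4.1 From pruning to derivatives

An *instance* $I$ is a graph of unobserved nodes with couplings and fields $h_u\in[0,\infty)^m$. Its node potentials are $e^{h_u}$. An observed neighbor with label $a$ is represented by adding its coupling to $h_u(a)$. Let $s_u$ be the sum of the couplings at $u$ in $I$. The load of $u$ in $I$ is

$$\exp\Bigl(s_u+\max_{a\ne b}(h_u(a)+h_u(b))\Bigr),$$

and its logarithm is at least $s_u+\nu(h_u)$. We write $p_u$ for the marginal of $u$.

A *perturbation* consists of vectors $g_u\ge0$ and integers $r(u)\ge0$. We require that $r$ change by at most one across an edge, and that $g_u=0$ whenever $r(u)>0$. Its *size* is $\max_u|g_u|$. A dot denotes the derivative when the fields move in direction $g$. With $F=\sum_ug_u(x_u)$, we have $\dot p_u(a)=\operatorname{Cov}(F,\mathbf 1[x_u=a])$.

**Lemma 4.1** The pruning error is at most the supremum of $|\dot p_o(a)|$ over labels $a$, instances on $U$ in which each $u$ has load at most $\Lambda_u$, and perturbations of size at most $\log\Lambda'$ with $r(o)=t$.

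*Proof.* Let $h$ be the fields of the pruned model on $U$. In $G$, condition on all labels outside $U$. The resulting fields are $h+g$, where $g_u(a)$ is the total coupling from $u$ to pruned neighbors with label $a$.

Let $r$ be the distance to the frontier. Every frontier node has a neighbor in $U$, so $|g_u|\le\log\Lambda'$. The fields $h+\sigma g$, $0\le\sigma\le1$, respect the load bounds. Integrate over $\sigma$, and then average over the labels outside $U$. ∎

### 4.2 Deleting a node

Fix a node $v$, with neighbors $i$ and couplings $J_i$. For $\xi\ge0$ with $|\xi|\le1$, let $I^\xi$ be obtained by deleting $v$ and adding $J_i\xi$ to each $h_i$. No load increases. Write $p_i^\xi$ for marginals in $I^\xi$. Conditioning on $x_v=a$ gives $I^{e_a}$, where $e_a$ is a unit vector. Put

$$\zeta(a)=\log \mathbb E_{I^0}\exp\Bigl(\sum_iJ_i\mathbf 1[x_i=a]\Bigr),\qquad S_v(a)=\mathbb E[F\mid x_v=a].$$

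Then $p_v\propto e^{h_v+\zeta}$. Let $\langle\cdot\rangle_{ac}$ denote the average over $\xi$ on the segment from $e_c$ to $e_a$. Differentiating along segments gives

$$\zeta(a)=\int_0^1\sum_iJ_i\,p_i^{\sigma e_a}(a)\,d\sigma,\qquad 
\zeta(a)-\zeta(c)=\sum_iJ_i\bigl\langle p_i^\xi(a)-p_i^\xi(c)\bigr\rangle_{ac},\tag{1}$$

$$S_v(a)-S_v(c)=g_v(a)-g_v(c)+\sum_iJ_i\bigl\langle \dot p_i^\xi(a)-\dot p_i^\xi(c)\bigr\rangle_{ac}.\tag{2}$$

Dropping the index $v$, we have $\dot p(a)=p(a)\sum_cp(c)(S(a)-S(c))$. Hence

$$|\dot p(a)|\le\tfrac14\operatorname{osc}S.\tag{3}$$

For distinct labels with $p(a)\ge p(b)$, the same formula gives

$$\dot p(a)-\dot p(b)=p(a)\bigl(1-p(a)+p(b)\bigr)\sum_{c\ne a}\omega_c\,\bigl(S(a)-S(c)\bigr),\tag{4}$$

where the weights

$$\omega_c=\frac{(p(a)-p(b))\,p(c)+p(b)\mathbf 1[c=b]}{p(a)(1-p(a)+p(b))}\le\frac{2p(c)}{p(a)(1-p(a))}\tag{5}$$

are nonnegative and sum to one.

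## 5. PRUNING THE GRAPHICAL MODEL

We begin with chains, pass to trees, and end with arbitrary graphs.

### 5.1 Single chain

We first show why node potentials must enter the load.

**Proposition 5.1** For $m\ge3$ and $\alpha>1$, Theorems 5.2 and 5.3 of [4] fail on some chains with node potentials.

*Proof.* Take a chain of $n$ unobserved nodes starting at $o$, each with potential $(M,M,1,\dots,1)$. End it with a node observed at label 1, and prune that node. As $M\to\infty$ the model becomes a symmetric two-label chain, and the error tends to $\frac12\bigl(\frac{\alpha-1}{\alpha+1}\bigr)^n$. Cross-multiplication shows that $\kappa(m,\alpha)<\frac{\alpha-1}{\alpha+1}$ exactly when $m>2$. So for large $n$ and $M$ the error exceeds the claimed bound $\kappa(m,\alpha)^{n-1}$. ∎

The next lemma controls one edge. A node with marginal $p$ sends the message $1+(\alpha-1)p$. The lemma compares the error that the edge transmits with the part of its coupling that the message leaves unused.

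**Lemma 5.1** Let $p$ be a positive probability vector and let $\alpha=e^J=1+\lambda\ge1$. Let $p^{[a]}$ be $p$ with label $a$ reweighted by $\alpha$ and then normalized. If the *slack* $\ell=\beta_*-J-\nu(\log p)$ is nonnegative, then for all $a\ne b$,

$$\ell\cdot d_{TV}\bigl(p^{[a]},p^{[b]}\bigr)\le J-\nu\bigl(\log(1+\lambda p)\bigr).$$

*Proof.* Scale $p$ to weights $w_c$ with minimum 1 and sum $Z$. Let $w\ge z$ be the two largest weights, and put

$$R=Z-w,\qquad K=R-z+1\ge k,\qquad \mu_1=\frac{Z+\lambda w}{Z+\lambda},\qquad \mu_2=\frac{Z+\lambda z}{Z+\lambda}.$$

For $w_a\ge w_b$, the total variation distance is $\frac{\alpha w_a}{Z+\lambda w_a}-\frac{w_a}{Z+\lambda w_b}$. If $w_a=w$, this is at most

$$\tau=\frac{\alpha w}{Z+\lambda w}-\frac{w}{Z+\lambda z}=\frac{\lambda w(R+\alpha z)}{(R+\alpha w)(w+R+\lambda z)} .$$

Otherwise it is at most $\lambda z/(Z+\lambda z)$. This is also at most $\tau$, because $w(R+\alpha z)\ge z(R+\alpha w)$.

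Replacing $k$ by $K$ can only increase $\ell$. It therefore suffices to prove

$$\tau\ell+\log(\mu_1\mu_2)\le J\quad\text{when}\quad \ell=2+\log\frac{K}{\alpha wz}\ge0,\tag{6}$$

for real $K\ge1$ and $w\ge z\ge1$, with $R=K+z-1$ and $Z=w+R$.

*Reduction to $w\le R$.* Fix $K,z,\alpha$ and differentiate in $\log w$. The derivative of $\log(\mu_1/\mu_2)$ is $\tau$, that of $\ell$ is $-1$, and $\mu_2$ is nonincreasing. So the derivative of the left side of (6) is at most $\ell\tau'$. We have $\tau'\le0$ when $\alpha w^2\ge R(R+\lambda z)$. This holds for $w\ge R$, since $R\ge z$. We may thus assume $w\le R$.

*An algebraic form.* Put $D=Z+\lambda$ and

$$P=(w-1)(\mu_2-1)=\frac{\lambda(w-1)(z-1)}{D},\qquad Y=\ell\,\frac{\alpha w(R+\alpha z)}{R+\alpha w}.$$

Expanding gives

$$1-\frac{\mu_1\mu_2}{\alpha}=\frac{\lambda}{\alpha D}(K+\alpha-P),\qquad \tau\ell=\frac{\lambda}{\alpha D}\cdot\frac{Y}{\mu_2}.$$

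Since $-\log y\ge1-y$, it is enough to show that

$$Y/\mu_2+P\le K+\alpha.\tag{7}$$

*Case $z\le3$.* The inequality $\ell\le2e^{\ell/2-1}$ gives

$$Y\le2\sqrt{K/z}\;(R+\alpha z)\,\frac{\sqrt{\alpha w}}{R+\alpha w}.$$

If $\alpha z\le R$, bound the last fraction by $1/(2\sqrt R)$. With $\rho=R/z\in[\alpha,K]$, we get $Y\le\sqrt K(\rho+\alpha)/\sqrt\rho\le K+\alpha$.

If $\alpha z>R$, the last fraction is at most $\sqrt{\alpha z}/(R+\alpha z)$. Then $Y\le2\sqrt{K\alpha}\le K+\alpha$.

Also $D\ge2w$, so

$$(w-1)\mu_2=w-1+P\le K+z-2+\lambda(z-1)/2\le K+\alpha .$$

Hence $P\le(K+\alpha)(1-1/\mu_2)$, and (7) follows.

*Case $z>3$.* Here $Y\le\ell\alpha w\le\ell\alpha wz/3$. Since $D\ge K+\alpha$ and $3\lambda\le\alpha^2$, we also have $P\le y\,\alpha wz/3$, where $y=\alpha/(K+\alpha)$. Using $\alpha wz=Ke^{2-\ell}$ and $\ell+y\le e^{\ell+y-1}$, we obtain

$$Y+P\le\frac K3e^{2-\ell}(\ell+y)\le\frac e3Ke^{y}\le\frac K{1-y}=K+\alpha .$$

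This proves (7), since $\mu_2\ge1$. ∎

**Corollary 5.1** For a positive probability vector $p$ and distinct labels with $p(a)\ge p(b)$,

$$\bigl(\beta_*-\nu(\log p)\bigr)\,p(a)\bigl(1-p(a)+p(b)\bigr)\le1-\nu(p).$$

*Proof.* If the first factor is positive, divide Lemma 5.1 by $J$ and let $J\downarrow0$. Otherwise use $\nu(p)\le1$. ∎

### 5.2 Tree

The unused couplings of a node's children add up to less than its own slack. This removes the sum over the frontier.

**Theorem 5.1** Let $m\ge2$ and $\Lambda<e^2(m-1)$. If $U$ is a tree, in particular if $G$ is, then

$$\mathrm{err}\le\frac{\beta_*^2}{4\gamma}\left(\frac{\log\Lambda}{2+\log(m-1)}\right)^{t}.$$

*Proof.* Let $\kappa=1-\gamma/\beta_*$ be the displayed rate. Take an instance from Lemma 4.1, rooted at $o$, and a perturbation of size at most 1. In this proof, $p_v$ and $S_v$ refer to the subtree at $v$. Let $J_v$ be the coupling from $v$ to its parent, with $J_o=0$, and put $\ell_v=\beta_*-J_v-\nu(\log p_v)$. We prove from the leaves upward that

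$$\ell_v\ge\gamma,\qquad \operatorname{osc}S_v\le\kappa^{r(v)}\ell_v/\gamma .$$

For a child $i$ of $v$, put $M_i=1+(e^{J_i}-1)p_i$ and $\pi_i=J_i-\nu(\log M_i)$. Lemma 5.1 gives $\pi_i\ge0$. Up to a constant, $\log p_v=h_v+\sum_i\log M_i$. Subadditivity and the load bound give

$$\nu(\log p_v)\le\log\Lambda-J_v-\sum_i\pi_i,\qquad\text{that is,}\qquad\sum_i\pi_i\le\ell_v-\gamma .$$

This proves the first claim.

Next, $S_v(a)=g_v(a)+\sum_i\sum_cp_i^{[a]}(c)S_i(c)$. Lemma 5.1 and the induction hypothesis give

$$\operatorname{osc}S_v\le|g_v|+\sum_i\kappa^{r(i)}\pi_i/\gamma\le|g_v|+\kappa^{\max(r(v)-1,\,0)}(\ell_v-\gamma)/\gamma.\tag{8}$$

If $r(v)=0$, this is at most $\ell_v/\gamma$. Otherwise $g_v=0$, and $\ell_v-\gamma\le\kappa\ell_v$ because $\ell_v\le\beta_*$. The second claim follows.

Finally apply (3) at $o$, and scale by the size bound $\log\Lambda'\le\beta_*$. ∎

### 5.3 Arbitrary graph

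With cycles, the neighbors of a deleted node are dependent, and different labels lead to different smaller instances. We handle this in three ways. Each proof is an induction on the number of nodes, in which a one-node instance is covered by empty sums.

#### 5.3.1 Any number of labels and any edge strengths

**Theorem 5.2** On any graph with $\Lambda'\le m-1$,

$$\mathrm{err}\le\frac{(1+\log\Lambda')(\Lambda_o-1)}{m-\Lambda'}\left(\frac{\Lambda'-1}{m-1}\right)^{t}.$$

*Proof.* Put $L=(\Lambda'-1)/k$ and $C=(1+\log\Lambda')L/(1-L)$. Consider instances in which the load of $u$ is at most $\Lambda'\alpha_{uv}$ for every edge $uv$, and perturbations of size at most $\log\Lambda'$.

Call a node *light* if its load is at most $\Lambda'$. Conditioning on its neighbors shows that a light node has all marginals at most $\Lambda'/(\Lambda'+k)\le\frac12$. We claim that at a light node, for every label $a$ and every set $T$ of labels,

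$$|\dot p_v(a)|\le CL^{r(v)},\qquad|\dot p_v(T)|\le2CL^{r(v)}.\tag{9}$$

Let $v$ be any node, and let $\bar\Lambda$ be its load in the instance. Let its neighbors be $1,\dots,n$, with edge potentials $1+\lambda_i$. All of them are light in $I^0$. Put

$$B=CL^{\max(r(v)-1,\,0)},\qquad b_i=1+\lambda_i/2,\qquad\Pi_i=\prod_{j>i}b_j,\qquad\Sigma=\sum_j\lambda_j\Pi_0/b_j .$$

Expanding $\prod_i(b_i+\lambda_i/2)-\prod_i(b_i-\lambda_i/2)$ shows that $\Sigma\le\prod_i(1+\lambda_i)-1$. With $\Psi=\max_ce^{h_v(c)}\ge1$, it follows that $\Psi\Sigma\le\bar\Lambda-1$.

We have $p_v(c)=W_c/Z$, where $W_c=e^{h_v(c)}X_c\in[1,\bar\Lambda]$, $X_c=e^{\zeta(c)}$ and $Z=\sum_cW_c$.

*One label.* Adding the fields $J_ie_c$ one at a time gives $X_c=\prod_i(1+\lambda_iq_i)$. Each $q_i$ is a marginal of node $i$ in a smaller instance where $i$ is light. Hence $|\dot X_c|\le B\Sigma$.

*Many labels.* Expand $\prod_i(1+\lambda_i\mathbf 1[x_i=c])$ according to the first factor that contributes its $\lambda_i$ term. This gives

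$$X_c=1+\sum_i\lambda_i\,p_i^0(c)H_i(c),\qquad H_i(c)=\mathbb E_{I^0}\Bigl[\prod_{j>i}(1+\lambda_j\mathbf 1[x_j=c])\Bigm|x_i=c\Bigr].$$

Conditioning increases no load. So the one-label argument gives

$$0\le H_i\le\Pi_i,\qquad|\dot H_i|\le B\sum_{j>i}\lambda_j\Pi_i/b_j .$$

Let $f$ take values in an interval of length 1 that contains 0. Then $fe^{h_v}H_i$ has oscillation at most $\Psi\Pi_i$. Use the set bound in (9) for $\dot p_i^0$, and use $\sum_cp_i^0(c)=1$ for the terms containing $\dot H_i$. We obtain

$$\Bigl|\sum_cf(c)e^{h_v(c)}\dot X_c\Bigr|\le\Psi B\Bigl(2\sum_j\lambda_j\Pi_j+\sum_j\frac{\lambda_j}{b_j}\sum_{i<j}\lambda_i\Pi_i\Bigr)=2\Psi B\Sigma .$$

The equality holds because $\lambda_i\Pi_i=2(\Pi_{i-1}-\Pi_i)$, so the inner sum is $2(\Pi_0-b_j\Pi_j)$.

*Normalization.* Put $E=B(\bar\Lambda-1)+|g_v|\bar\Lambda$. Including the derivative of $h_v$, we have shown that $|\dot W_a|\le E$ and $|\sum_cf(c)\dot W_c|\le2E$.

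Taking $f=\mathbf 1_T-p_v(T)$ gives $|\dot p_v(T)|\le2E/Z\le2E/k$. Taking $f(c)=\mathbf 1[c\ne a]$, and using $1-p_v(a)\ge k/Z$, gives

$$|\dot p_v(a)|\le\frac{(1-p_v(a))E+2p_v(a)E}{Z}\le\frac{(1-p_v(a)^2)E}{k}\le\frac Ek .$$

Suppose $v$ is light. If $r(v)>0$, then $E/k\le BL=CL^{r(v)}$. If $r(v)=0$, then

$$E/k\le CL+\Lambda'\log\Lambda'/k\le CL+(1+\log\Lambda')L=C .$$

This proves (9). At $v=o$, which need not be light, we get $|\dot p_o(a)|\le CL^{t-1}(\Lambda_o-1)/k$. Since $k(1-L)=m-\Lambda'$, Lemma 4.1 finishes the proof. ∎

#### 5.3.2 The sharp threshold for weak edges

When edges are weak, the induction hypothesis itself shows that all the instances $I^\xi$ have nearly equal marginals.

**Theorem 5.3** Let $m\ge2$ and $\Lambda<e^2(m-1)$. On any graph whose couplings are at most $\eta=\gamma^2/(8\beta_*^2)$,

$$\mathrm{err}\le\frac{\beta_*^2}{2\gamma}\Bigl(1-\frac{\gamma}{2\beta_*}\Bigr)^{t}.$$

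*Proof.* Let $\kappa=1-\gamma/(2\beta_*)$ and $\ell_v=\beta_*-\nu(\log p_v)$. For all instances obeying these load and coupling bounds, and all perturbations of size at most 1, we prove

$$\operatorname{osc}S_v\le(2/\gamma)\,\kappa^{r(v)}\ell_v .$$

Apply the hypothesis in $I^{\sigma\xi}$, with $r\equiv0$ and $g_i=J_i\xi$ at the neighbors of $v$. This perturbation has size at most $\eta$. Using (3) and integrating over $\sigma$, we get

$$\|p_i^\xi-p_i^0\|_\infty\le\frac{\eta\beta_*}{2\gamma}=\frac{\gamma}{16\beta_*}.$$

Since $s_v\le\beta_*$, (1) now gives $\|\zeta-\sum_iJ_ip_i^\xi\|_\infty\le\gamma/8$ for every $\xi$. Hence

$$\nu(\log p_v)\le\nu(h_v)+\sum_iJ_i\nu(p_i^\xi)+\gamma/2,$$

and the load bound yields

$$0\le\sum_iJ_i\bigl(1-\nu(p_i^\xi)\bigr)\le\ell_v-\gamma/2 .$$

Return to the given perturbation. By (4), the hypothesis and Corollary 5.1,

$$|\dot p_i^\xi(a)-\dot p_i^\xi(c)|\le(2/\gamma)\,\kappa^{r(i)}\bigl(1-\nu(p_i^\xi)\bigr).$$

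Substituting into (2) gives the final bound in (8) with $\gamma/2$ in place of $\gamma$. We conclude as in Theorem 5.1. ∎

#### 5.3.3 The sharp threshold for many labels

Without weak edges, the instances $I^\xi$ may differ considerably. The difficulty is that labels other than the leading label $a$ may then have unequal weights. We introduce a quantity that bounds this asymmetry and also measures a loss of budget.

Fix $\beta<\beta_*$ and consider instances with loads at most $e^\beta$. Conditioning on neighbors shows that every marginal is at most $e^2/(1+e^2)<8/9$. By (1), $0\le\zeta\le8s_v/9$.

For a label $a$, define the *deficit*

$$d_v^a=\beta-h_v(a)-s_v .$$

The load bound gives $0\le h_v(c)\le d_v^a$ for $c\ne a$. Define recursively

$$Q_v^a=\sum_iJ_iA_i^a(I^0),\qquad A_v^a(I)=\begin{cases}\min\{1,\ d_v^a+Q_v^a/144\}&\text{if }s_v\le72,\\ 1&\text{otherwise.}\end{cases}$$

For a fixed graph and couplings, induction shows that $A_v^a$ is a nonnegative concave function of the vector of deficits. Passing from $I$ to $I^\xi$ adds $J_i(1-\xi(a))$ to the deficit of each neighbor $i$. Therefore

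$$A_i^a(I^\xi)\ge(1-\xi(a))\,A_i^a(I^0),\quad\text{with equality when }\xi(a)=0.\tag{10}$$

**Lemma 5.2** Let $K_0=144e^{73}$, and assume $k\ge K_0$ and $s_v\le72$. With $\zeta_*=\min_{c\ne a}\zeta(c)$,

$$\sum_{c\ne a}(\zeta(c)-\zeta_*)\le2K_0Q_v^a .$$

*Proof.* We first show by induction that at any node with $A_v^a<1$,

$$|p_v(b)-p_v(c)|\le K_0A_v^a/k\qquad(b,c\ne a).\tag{11}$$

Such a node has $d_v^a<1$ and $s_v\le72$, so $p_v(b),p_v(c)\le e^{73}/k$.

On the segment from $e_c$ to $e_b$ we have $|p_i^\xi(b)-p_i^\xi(c)|\le A_i^a(I^0)$. This is trivial if the right side is 1, and otherwise it follows from (10) and the hypothesis. By (1),

$$|\log p_v(b)-\log p_v(c)|\le d_v^a+Q_v^a\le144A_v^a .$$

Multiplying by $\max(p_v(b),p_v(c))$ proves (11).

Now apply (1) to a label $c\ne a$ and a label attaining $\zeta_*$. A neighbor with $A_i^a(I^0)<1$ contributes at most $J_iK_0A_i^a(I^0)/k$. Any other neighbor contributes at most $J_ie^{72}p_i^0(c)$, because the density of $I^\xi$ with respect to $I^0$ is at most $e^{s_v}$. Summing over $c$ proves the lemma. ∎

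**Theorem 5.4** Let $m>10^{73}$ and $\Lambda<e^2(m-1)$. On any graph, with any edge strengths,

$$\mathrm{err}\le\frac{2\beta_*}{1-\kappa}\,\kappa^t,\qquad\kappa=\max\Bigl\{0.6,\ \sqrt{\tfrac{\Lambda}{e^2(m-1)}}\Bigr\}.$$

*Proof.* Put $\beta=\beta_*+2\log\kappa\ge\log\Lambda$, $\theta=1/576$ and $C=2/(1-\kappa)$. For perturbations of size at most 1, we prove that for all ordered pairs $a\ne b$,

$$|\dot p_v(a)-\dot p_v(b)|\le C\kappa^{r(v)}\bigl(1-p_v(a)+p_v(b)\bigr)(1-\theta A_v^a).\tag{12}$$

Fix a pair with $p_v(a)\ge p_v(b)$. Write $p,s,d,Q,A$ for $p_v,s_v,d_v^a,Q_v^a,A_v^a$, and put $B=C\kappa^{\max(r(v)-1,\,0)}$. By (2) and the hypothesis, $|S_v(a)-S_v(c)|\le|g_v|+Bu_c$, where

$$u_c=\sum_iJ_i\Bigl\langle\bigl(1-p_i^\xi(a)+p_i^\xi(c)\bigr)\bigl(1-\theta A_i^a(I^\xi)\bigr)\Bigr\rangle_{ac}\in[0,2s].$$

We have $1-p_i^\xi(a)\ge1/9$, and $1-\xi(a)$ averages to $1/2$. So (1) and (10) give

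$$u_c\le s-\zeta(a)+\zeta(c)-\theta Q/18.\tag{13}$$

Put $Y=p(a)\sum_{c\ne a}\omega_cu_c$. By (4),

$$|\dot p(a)-\dot p(b)|\le(1-p(a)+p(b))\,(|g_v|+BY).$$

We will show that

$$Y\le\kappa(1-\theta A)\qquad\text{and}\qquad(1-p(a)+p(b))\,Y\le\kappa(1-\theta).\tag{14}$$

The first inequality handles the order $(a,b)$. The second handles $(b,a)$, since $1-p(b)+p(a)\ge1$ and $A_v^b\le1$. In both orders we get (12) with constant $\kappa B+2|g_v|$, which is at most $C\kappa^{r(v)}$.

If $sp(a)\le1/4$, then $Y\le1/2\le\kappa(1-\theta)$, and (14) holds. So assume $sp(a)>1/4$. We have

$$p(a)\le e^{h_v(a)+\zeta(a)}/k\le e^{2-d-s/9}.$$

Thus $(d+s)e^{2-(d+s)/9}>1/4$, which forces $d+s<72$. It follows that $p(a)>1/288$, and that $p(c)/(1-p(a))\le e^{72}/k$ for $c\ne a$. By (5) and Lemma 5.2,

$$\sum_{c\ne a}\omega_c(\zeta(c)-\zeta_*)\le\frac{576e^{72}}{k}\cdot2K_0Q\le\frac{\theta Q}{36},\tag{15}$$

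where the last step uses $k\ge10^{73}$.

Let $x=p(a)/(1-p(a))$. From $x\le e^{h_v(a)+\zeta(a)-\zeta_*}/k$ we obtain

$$s-\zeta(a)+\zeta_*\le2+2\log\kappa-d-\log x .$$

Combine this with (13) and (15), and use $x/(1+x)\le\sqrt x/2$ and $y\le2e^{y/2-1}$. This gives

$$Y\le\frac x{1+x}\Bigl(2+2\log\kappa-\log x-d-\frac{\theta Q}{36}\Bigr)\le\kappa e^{-d/2-\theta Q/72}\le\kappa e^{-2\theta A}\le\kappa(1-\theta A).$$

Also $p(a)-p(b)\ge1/288-e^{72}/k\ge\theta$. Both parts of (14) follow, and so does (12).

For any pair of labels, one of the two orders in (12) gives $|\dot p_o(a)-\dot p_o(b)|\le C\kappa^t$. The entries of $\dot p_o$ sum to zero, so $|\dot p_o(a)|\le C\kappa^t$. Now apply Lemma 4.1. ∎

## 6. TIGHTNESS AND COMPARISON

We say that *pruning fails* on a family of graphs if there are prunings with arbitrarily large $t$ whose errors stay above a positive constant.

Our examples are trees without node potentials in which every observed label is 1. Each subtree marginal is then proportional to $(e^z,1,\dots,1)$. An unobserved child with value $z$ adds

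$$f(z)=\log\frac{\alpha e^z+k}{e^z+\alpha+k-1}$$

to its parent's value. The function $f$ is increasing and is at most $\log\alpha$.

### 6.1 The load threshold

The parameters below lie near the known critical point of the mean-field Potts model in a field [9].

**Theorem 6.1** Fix $m\ge2$ and $b>\beta_*$. For all sufficiently small $J>0$, pruning fails on trees with couplings at most $J$ and degrees at most $b/J$. Their loads are at most $e^b$.

*Proof.* Take $s$ slightly larger than $4k/m$, and put $H=\log k-s(k-1)/(2k)$. Then $H+s=\log k+sm/(2k)<b$. If $k=1$ then $H=0$. If $k\ge2$ then $H>0$, because $\log k>2(k-1)/(k+1)$.

Give each unobserved node $n=\lfloor s/J\rfloor$ children with coupling $J$. Also give it $\lceil H/J\rceil$ observed neighbors whose couplings are at most $J$ and sum to $H$. For small $J$, all degrees are at most $b/J$.

As $J\to0$, the recursion $\Gamma_J(z)=H+nf(z)$ converges to

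$$\Gamma(z)=H+s\,\frac{e^z-1}{e^z+k}.$$

This map fixes $\log k$ and has derivative $sm/(4k)>1$ there. So there are $0\le z_-<z_+$ such that $\Gamma_J(z_-)\le z_-$ and $\Gamma_J(z_+)\ge z_+$ for all small $J$. When $k=1$ we take $z_-=0$, which $\Gamma_J$ fixes exactly.

Let all nodes at depth $t+1$ be observed, and prune them. In the full tree, the unobserved nodes at depth $t$ have value $H+nJ\ge\Gamma_J(z_+)\ge z_+$. In the pruned tree they have value $0\le z_-$. By monotonicity, the two root values are at least $z_+$ and at most $z_-$, respectively, for every $t$. ∎

### 6.2 Fixed degree

Here we use irregular trees, as Guo and Lu [10] did for two labels.

**Theorem 6.2** Fix $\Delta\ge3$ and $\rho>1$. For all large $m$, pruning fails on trees of maximum degree $\Delta$ whose edge potentials all equal $\alpha=(\rho k)^{1/(\Delta-1)}$.

*Proof.* Use the coordinate $x=e^z/k$. Consider a node with $j$ unobserved children of value $x$ and $\Delta-1-j$ observed children. Its value is

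$$\rho\left(\frac{x+1/\alpha}{1+x+(\alpha-1)/k}\right)^{j}.$$

As $m\to\infty$, this converges locally uniformly to $P_j(x)=\rho\,(x/(1+x))^j$.

The iterates of $P_1$ tend to $\rho-1$ from every positive starting point. Put $x_+=(\rho-1)/2$, and choose $n$ so that $\Gamma=P_1^{\circ n}\circ P_2$ satisfies $\Gamma(x_+)>x_+$. Since $\Gamma(x)=O(x^2)$ near zero, some $x_-\in(0,x_+)$ satisfies $\Gamma(x_-)<x_-$. Both inequalities persist for the exact recursion when $m$ is large.

Build the tree upward, repeating one level with $j=2$ followed by $n$ levels with $j=1$. Give each deepest unobserved node $\Delta-1$ observed children, and prune those children. The starting value is $\rho>x_+$ in the full tree and $1/k<x_-$ in the pruned tree. Monotonicity keeps the two root values separated. ∎

Let $\alpha_c(m,\Delta)$ be the supremum of the $\alpha$ for which pruning does not fail on graphs of maximum degree $\Delta$ with $\alpha_{uv}\le\alpha$ and no node potentials. Theorems 5.3 and 6.1 give the first limit below, and Theorems 5.2 and 6.2 give the second.

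**Corollary 6.1** For each fixed $m\ge2$, and for each fixed $\Delta\ge3$, respectively,

$$\lim_{\Delta\to\infty}\alpha_c(m,\Delta)^{\Delta}=e^2(m-1),\qquad\lim_{m\to\infty}\frac{\alpha_c(m,\Delta)^{\Delta-1}}{m-1}=1 .$$

### 6.3 Numerical comparison

Table 1 evaluates the conditions at $\alpha=e^{0.5}$, the typical value reported in [4]. That paper uses $m=100$ in its illustrations and $m=2113$ in its Twitter task.

| Condition | Graphs | $m=100$ | $m=2113$ |
|---|---|---|---|
| Frontier sum, with $\kappa$ as stated in [4] | trees | 8 | 8 |
| Self-avoiding walks [12] | all | 5 | 5 |
| Yin and Zhang [15] | all | 6 | 11 |
| Theorem 5.2 | all | **10** | **16** |
| Theorem 5.1 | trees | **13** | **19** |

Table 1: Largest maximum degree for which each bound decays with depth, without node potentials.

## 7. CONCLUSION AND FUTURE WORK

We showed that the load of a node, compared with the number of labels, decides whether pruning is safe in the worst case. The threshold is $e^2(m-1)$ on all trees, on all graphs with weak edges, and on all graphs with sufficiently many labels.

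For graphs with cycles, strong edges and moderate $m$, we have proved decay only under $\Lambda'\le m-1$. This determines the load threshold within a factor of $e^2$. We did not optimize the constant $10^{73}$ in Theorem 5.4, and we conjecture that $e^2(m-1)$ is the threshold on all graphs for every $m$. It would also be useful to allow a few nodes of very high load, since real networks contain hubs.
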